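# Task-Specific Data Selection: The Complete Closed-Form Solution and the Cost of Sampling from It

Claude

*Autonomous unpublished manuscript*

## Abstract

The TSDS framework of Liu, Karbasi and Rekatsinas selects finetuning data by solving a regularized transport problem between $M$ query examples and $N$ candidates. Its main theorem gives a nearest-neighbor formula for a minimizer, provided that each neighborhood holds at most half of the density-adjusted candidates. Without this assumption, the formula can be suboptimal by a factor of $N-1$. We remove the assumption, describe all minimizers, characterize uniqueness, and compute a minimizer in $O(MN)$ time from the distances and densities. We then determine how many distance evaluations selection needs when density estimation is also counted. For fixed hyperparameters, computing the optimal probabilities takes $\Theta(N(M+N))$ evaluations. Drawing $B\le N$ examples from a near-optimal solution takes $\widetilde\Theta(N(B+\min\{M,\sqrt N\}))$. Both lower bounds hold for adaptive randomized algorithms.

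## 1 Introduction

Finetuning data often has to be chosen from a large repository with only a few examples of the target task as a guide. Liu, Karbasi and Rekatsinas [1] treat this choice as a transport problem. Probability mass moves from the query examples to the candidates, and a regularizer based on kernel density estimation (KDE) keeps it from accumulating on near-duplicates. Their main result [1, Theorem 3.2] says that each query should spread its mass over its nearest candidates, in inverse proportion to their densities. The result leaves three questions open.

(**Generality**) The theorem assumes that the neighborhood it produces contains at most half of the total inverse density. It does not cover stronger regularization.

(**Completeness**) The theorem gives one minimizer and a sufficient condition for uniqueness. That condition excludes certain ties between distances, and duplicated candidates always create ties.

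(**Scalability**) The formula depends on $MN$ query–candidate distances and, through the densities, on about $N^2/2$ distances between candidates. The implementation in [1] truncates both computations without an error guarantee. Selection only needs samples from the solution, so it may require far fewer distances.

Our contributions are as follows.

1. We give every minimizer in closed form for every trade-off, with a necessary and sufficient condition for uniqueness (Theorem 3.1).
2. We compute a minimizer in deterministic linear time (Theorem 4.1).
3. We sample from a near-optimal solution without computing the densities. For fixed hyperparameters, this takes $\widetilde O(N\min\{M,\sqrt N\})$ distance evaluations once and $\widetilde O(N)$ per sample (Theorem 4.2).
4. We prove that both terms are necessary, and that computing the exact probabilities takes $\Omega(N(M+N))$ evaluations (Theorem 5.1).

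For example, when $M=N$, exact probability assignment costs $\Theta(N^2)$ evaluations. Drawing any number of examples between $1$ and $\sqrt N$ from a near-optimal solution costs $\widetilde\Theta(N^{3/2})$.

## 2 Background and Overview

We first recall the optimization problem and its known solution, and then state the selection problem formally.

### 2.1 Background

**Notation.** Write $[N]=\{1,\dots,N\}$ and $x_+=\max\{x,0\}$. The queries $q_1,\dots,q_M$ and the candidates $x_1,\dots,x_N$ lie in a space with metric $f$, and $d_{ij}=f(q_i,x_j)$. Candidate $x_j$ has density $\rho_j>0$ and *weight* $w_j=1/\rho_j$. The total weight is $W=\sum_jw_j$.

**Regularized Transport.** A *transport* is a matrix $\gamma\in\mathbb R_{\ge0}^{M\times N}$ whose rows sum to $1/M$. Its *marginal* $p_j=\sum_i\gamma_{ij}$ is the distribution from which examples are selected. Put $g_{ij}=M\gamma_{ij}/w_j$, so that the constraints read $\sum_jw_jg_{ij}=1$. Problem RT asks for a transport minimizing

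$$\mathcal L(\gamma)=\langle\gamma,d\rangle+\lambda G(\gamma),\qquad \langle\gamma,d\rangle=\sum_{i,j}\gamma_{ij}d_{ij},\qquad G(\gamma)=\max_{i,j}\Big|g_{ij}-\frac1W\Big|,$$

where $\lambda>0$. With $\lambda=(1-\alpha)C/\alpha$, this is $C/\alpha$ times the objective of [1], and $G$ is their regularizer $G_{\rm KDE}$. Their $G_\infty$ is the case $\rho_j\equiv1$.

**Neighborhoods.** For query $q_i$, order the candidates by distance, breaking ties by index. In this order, partition $(0,W]$ into left-open, right-closed *cells* $I_{ij}$ of length $w_j$. We call their right endpoints *breakpoints*. Let $r_i(s)=d_{ij}$ for $s\in I_{ij}$, and let $\bar r=\frac1M\sum_ir_i$. For $s\in(0,W]$, define

$$\gamma^{(s)}_{ij}=\frac{|I_{ij}\cap(0,s]|}{Ms},\qquad c_i(s)=\sum_jw_j\big(r_i(s)-d_{ij}\big)_+,\qquad c(s)=\frac1M\sum_ic_i(s).$$

The transport $\gamma^{(s)}$ spreads each query over its nearest $s$ units of weight. In particular, $\gamma^{(W)}$ ignores the distances and has $G=0$. The function $c$ is a non-decreasing, left-continuous step function that vanishes near $0$. Hence we can define the breakpoints

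$$s^-=\max\{s\in(0,W]:c(s)<\lambda\},\qquad s^+=\max\{s\in(0,W]:c(s)\le\lambda\}.$$

In this notation, Theorem 3.2 of [1] states that $\gamma^{(s^-)}$ is a minimizer **if** $s^-\le W/2$.

### 2.2 Selection Problem Statement

In the selection problem, the metric is accessible only through evaluations of $f$, and an upper bound $\Delta$ on all $d_{ij}$ is known. As in [1], the densities come from the Epanechnikov kernel with kernel size $h$:

$$\rho_j=\sum_{j'}k(x_j,x_{j'}),\qquad k(x,x')=\big(1-f(x,x')^2/h^2\big)_+.$$

Thus $\rho_j,W\in[1,N]$. The densities are not given to the algorithm.

Let $\gamma^*$ be the minimizer specified in Theorem 3.1. A transport $\gamma$ is *$\varepsilon$-optimal* if

$$\mathcal L(\gamma)\le\mathcal L(\gamma^*)+\varepsilon\lambda G(\gamma^*).$$

This implies a $(1+\varepsilon)$-approximation. We measure the error against the regularization term alone so that a large offset common to all distances cannot weaken the guarantee.

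An *$\varepsilon$-selector* draws a random seed and then uses further randomness to output $B\ge1$ candidates. On every input, the seed must be *good* with probability at least $0.9$. A seed is good if, conditioned on it, the outputs are independent samples from the marginal of one $\varepsilon$-optimal transport.

### 2.3 Overview

Once we bound $G$, Problem RT splits into one fractional knapsack problem per query. Optimizing over the bound gives the closed form (Section 3). The closed form reduces selection to testing one threshold and finding one neighborhood size, both of which can be done by sampling (Section 4). Hidden near-duplicates give the matching lower bounds (Section 5). All proofs are in Appendix A.

## 3 Closed-Form Solution for Every Trade-off

Let $\Gamma(s)$ be the set of transports with $0\le g_{ij}\le1/s$ such that

$$g_{ij}=1/s\ \text{ if }d_{ij}<r_i(s),\qquad g_{ij}=0\ \text{ if }d_{ij}>r_i(s).$$

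It contains $\gamma^{(s)}$, and its members differ only in how they share mass among tied candidates. We also need the weighted absolute deviation of the distances from their medians:

$$\lambda_0=\frac1M\sum_{i,j}w_j\,\big|d_{ij}-r_i(W/2)\big|=\int_{W/2}^W\bar r-\int_0^{W/2}\bar r .$$

**Theorem 3.1.** *Let $d\in\mathbb R_{\ge0}^{M\times N}$, $\rho_1,\dots,\rho_N>0$ and $\lambda>0$ be arbitrary. Put $a=\min\{s^-,W/2\}$ and $b=\min\{s^+,W/2\}$. Then*

$$\gamma^*=\begin{cases}\gamma^{(a)},&\lambda<\lambda_0,\\ \gamma^{(W)},&\lambda\ge\lambda_0\end{cases}$$

*minimizes Problem RT. The set of all minimizers is*

1. *$\bigcup_{s\in[a,b]}\Gamma(s)$, if $\lambda<\lambda_0$;*
2. *the same union together with all segments from $\gamma^{(W)}$ to members of $\Gamma(W/2)$, if $\lambda=\lambda_0$;*
3. *$\{\gamma^{(W)}\}$, if $\lambda>\lambda_0$.*

*The minimizer is never unique in case 2. In case 1, it is unique if and only if $a=b$ and, for every $i$, either exactly one $j$ has $d_{ij}=r_i(a)$, or $\sum_{j:\,d_{ij}\le r_i(a)}w_j=a$.*

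As $\lambda$ increases, the neighborhoods of $\gamma^*$ grow until they hold half of the weight. They stay at that size until $\lambda=\lambda_0$, where they jump to the whole repository. Intuitively, a candidate that receives no mass from some query already forces $G\ge1/W$. This is the penalty at size $W/2$, so a larger neighborhood gains nothing while it still excludes a candidate.

**Example.** The assumption in [1] cannot simply be dropped. Take $M=1$, $N\ge3$, $\rho_j\equiv1$, $d=(0,\dots,0,1)$ and $\lambda=N-1$. Then $s^-=N-1$ and $\mathcal L(\gamma^{(s^-)})=(N-1)/N$. Here $\lambda_0=1<\lambda$, so the true optimum is $\mathcal L(\gamma^{(W)})=1/N$.

## 4 Efficient Algorithms for Data Selection

### 4.1 Exact Probability Assignment in Linear Time

With exact search, the algorithm of [1] sorts each row and merges the breakpoints with a priority queue. This takes $O(MN\log(MN))$ time once the densities are known. Pruning the breakpoints avoids both logarithmic factors.

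**Theorem 4.1.** *Given $d$, $\rho$ and $\lambda$, one can compute $\lambda_0$, $a$, $b$ and $\gamma^*$ deterministically with $O(MN)$ arithmetic operations and comparisons.*

Including the densities, exact probability assignment therefore takes $O(N(M+N))$ distance evaluations and operations.

### 4.2 Selection without Computing the Densities

Let $\kappa=\Delta/\lambda$. For unit-norm embeddings, both hyperparameter settings in the main experiments of [1] give $\kappa<1$. The notation $\widetilde O$ hides factors polynomial in $1/\varepsilon$ and $\log(MN)$.

**Theorem 4.2.** *Let $N\ge2$, $0<\varepsilon\le1$ and $1/N\le\kappa\le N$. Algorithm 1 is an $\varepsilon$-selector whose expected number of distance evaluations is*

$$\widetilde O\Big(N\big(B+\min\{M,\sqrt{\kappa N}\}\big)\Big).$$

Set $\delta=\varepsilon/24$ and $R=\lceil C_0\delta^{-2}\log(MN/\delta)\rceil$, where $C_0$ is a large absolute constant. The algorithm uses three subroutines.

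**Coin($j$).** Repeat the following step until it returns. Draw $j'\in[N]$ uniformly. If $j'=j$, return heads. Otherwise, return tails with probability $k(x_j,x_{j'})$.

A step returns heads with probability $1/N$ and tails with probability $(\rho_j-1)/N$. The coin therefore shows heads with probability exactly $w_j$. This is a kernel version of the union-sampling technique of [9, 10].

**Poisson sample of rate $z$.** Give each candidate an independent $\mathrm{Poisson}(z)$ number of tickets. A ticket of $x_j$ is *kept* if its own call to Coin($j$) shows heads. To find the $R$ kept tickets nearest to $q_i$, evaluate $d_{ij}$ for the candidates that have tickets, and flip their coins in order of distance. Each coin is flipped only when first needed, and queries that share the sample reuse the outcome.

**Test($S,y$).** The input is a multiset $S$ of queries and entries $y_{ij}\in[0,\Delta]$, computed on demand. Put $n_0=\lceil RN\kappa\rceil$ and $\tau=n_0/(N\kappa)\in[R,R+1]$. Run up to $n_0$ trials. Each trial draws $(i,j)\in S\times[N]$ uniformly and calls Coin($j$) with probability $y_{ij}/\Delta$. Answer *large* as soon as the number of heads exceeds $(1+6\delta)\tau$. If this never happens, answer *small*.

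> **Algorithm 1: KNN-Poisson.**
>
> **Step 1 (threshold).** Call Coin on uniformly random candidates until $R$ heads occur. If this takes $n'$ calls, set $\widehat W=\max\{1,RN/n'\}$. Let $\hat\mu_i$ denote the $\lceil R/2\rceil$-th smallest distance from $q_i$ to the $R$ successful candidates. Run Test with $S=[M]$ and $y_{ij}=|d_{ij}-\hat\mu_i|$. If the answer is small, produce each output by calling Coin on fresh uniform candidates until one shows heads, and stop.
>
> **Step 2 (neighborhood size).** Form the grid $s_t=\frac12\widehat W(1+\delta)^{-t-1}$, $t\ge0$, ending at the first value at most $1/(2N)$. For each grid value $s$:
>
> - Set $m=\min\{M,\lceil R\kappa s\rceil\}$. Let $S=[M]$ if $m=M$, and otherwise let $S$ consist of $m$ independent uniform queries.
> - Take one Poisson sample of rate $R/s$. For $i\in S$, let $\hat r_i$ be the distance from $q_i$ to its $R$-th nearest kept ticket, or $\Delta$ if there is none.
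> - Run Test on $S$ with $y_{ij}=(\hat r_i-d_{ij})_+$.
>
> Set $\hat s=(1-\delta)s$, where $s$ is the largest grid value answered small, or the last grid value if there is none.
>
> **Step 3 (sampling).** For each output, draw $i\in[M]$ and $\ell\in[R]$ uniformly, and take a fresh Poisson sample of rate $R/((1-\delta)\hat s)$. Output the owner of the $\ell$-th kept ticket nearest to $q_i$, or $x_1$ if there is none.

Step 2 explains the square root. Testing size $s$ needs about $\kappa s$ queries, each costing about $N$ evaluations. Because these queries share one sample, their coins also cost no more than about $N^2/s$ in total. The smaller of the two bounds is at most $N\sqrt{\kappa N}$.

## 5 Lower Bounds

**Theorem 5.1.** *Let $\beta=h/\lambda$, and suppose that $M\ge10$ and $4900/N\le\beta\le N$. Even on metrics of diameter $h$, the following worst-case lower bounds hold for the expected number of distance evaluations.*

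1. *An algorithm that outputs the marginal of a minimizer with probability at least $0.9$ needs $\Omega(N(M+N))$ evaluations.*
2. *A $\frac1{20}$-selector needs $\Omega\big(N(\min\{B,N\}+\min\{M,\sqrt{\beta N}\})\big)$ evaluations.*

On these metrics we may take $\Delta=h$, so that $\kappa=\beta$. For fixed $\varepsilon\le1/20$ and $B\le N$, Theorem 4.2 is therefore optimal in $M$, $N$, $B$ and $\kappa$ simultaneously, up to logarithmic factors. Fixing $\lambda$ and $h\le\Delta$ gives the bounds in the abstract, for $M\ge10$ and large $N$.

## 6 Related Works

**Transport-Based Data Selection.** Problem RT and its solution for $s^-\le W/2$ are due to [1]. TAROT [2] selects subsets greedily by transport distance. Nayak et al. [3] compare the algorithms of [1] with unbalanced transport and prove generalization bounds. SROT [4] caps the candidate marginal and solves the resulting problem iteratively. To our knowledge, no later work removes the assumption of [1] or determines the number of distance evaluations needed for Problem RT.

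**Parametric Optimization.** For a fixed bound on $G$, each row minimizes a linear function over a box intersected with a simplex. The same subproblem arises in $L_\infty$-robust Markov decision processes, where Behzadian, Petrik and Ho [5] trace its value in quasi-linear time. Theorem 3.1 takes this parametric view and solves the remaining problem explicitly. Theorem 4.1 combines linear-time selection [6] with weighted-median pruning in the style of [7, 8].

**Sampling and Density Estimation.** Correcting for multiplicity by random probing goes back to Karp, Luby and Madras [9]. Har-Peled and Mahabadi [10] use it for fair near-neighbor sampling. Estimating nearest-neighbor statistics from a subsample is also standard; see [11]. We combine these tools with a search for the optimal neighborhood size and a sampling rule that controls every entry of the transport. Hashing-based KDE [12] uses the coordinates of the points and lies outside our distance-evaluation model.

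## 7 Conclusion

We solved Problem RT with the KDE regularizer for every trade-off and gave matching upper and lower bounds on the cost of selection. The results have three limitations. The sampling guarantee concerns the objective and does not assert closeness to one particular minimizer. The lower bounds do not apply to algorithms that exploit Euclidean coordinates. Finally, we have neither optimized the dependence on $\varepsilon$ nor evaluated the sampler experimentally.

## References

[1] Z. Liu, A. Karbasi, T. Rekatsinas. TSDS: Data selection for task-specific model finetuning. NeurIPS 2024. arXiv:2410.11303.

[2] L. Feng, F. Nie, Y. Liu, A. Alahi. TAROT: Targeted data selection via optimal transport. arXiv:2412.00420.

[3] N. V. Nayak, P. Rodriguez-Diaz, N. Hulkund, S. Beery, D. Alvarez-Melis. A critical look at targeted instruction selection: Disentangling what matters (and what doesn't). arXiv:2602.14696.

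[4] C. Du, M. Yu, W. Zhong, P. Ma, C. Meng. SROT: Semi-relaxed optimal transport for targeted instruction data selection. arXiv:2612.18543.

[5] B. Behzadian, M. Petrik, C. P. Ho. Fast algorithms for $L_\infty$-constrained S-rectangular robust MDPs. NeurIPS 2021.

[6] M. Blum, R. Floyd, V. Pratt, R. Rivest, R. Tarjan. Time bounds for selection. J. Comput. Syst. Sci. 7, 1973.

[7] G. Frederickson, D. Johnson. The complexity of selection and ranking in $X+Y$ and matrices with sorted columns. J. Comput. Syst. Sci. 24, 1982.

[8] E. Zemel. An $O(n)$ algorithm for the linear multiple choice knapsack problem and related problems. Inf. Process. Lett. 18, 1984.

[9] R. Karp, M. Luby, N. Madras. Monte-Carlo approximation algorithms for enumeration problems. J. Algorithms 10, 1989.

[10] S. Har-Peled, S. Mahabadi. Near neighbor: Who is the fairest of them all? arXiv:1906.02640.

[11] S. Har-Peled, N. Kumar. Down the rabbit hole: Robust proximity search and density estimation in sublinear space. arXiv:1111.2942.

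[12] M. Charikar, P. Siminelakis. Hashing-based-estimators for kernel density in high dimensions. arXiv:1808.10530.

## Appendix A: Proofs

Throughout, let

$$A(s)=\langle\gamma^{(s)},d\rangle=\frac1s\int_0^s\bar r,\qquad F(s)=A(s)+\lambda\Big(\frac1s-\frac1W\Big).$$

Both functions are continuous. Since $c(s)=s\bar r(s)-\int_0^s\bar r$, away from breakpoints we have

$$A'(s)=\frac{c(s)}{s^2},\qquad F'(s)=\frac{c(s)-\lambda}{s^2}.\tag{1}$$

The definitions also give $\lambda_0=W\big(A(W)-A(W/2)\big)$ and $\lambda_0\ge c(W/2)$.

### A.1 Proof of Theorem 3.1

We first minimize the transport cost subject to $G\le t$, for a fixed $t\ge0$. This constraint says that $g_-\le g_{ij}\le g_+$, where $g_-=(1/W-t)_+$ and $g_+=1/W+t$. Let

$$\sigma=\sigma(t)=\min\{W/2,\ 1/g_+\},\qquad\text{so that}\qquad g_+\sigma+g_-(W-\sigma)=1.$$

Consider the function equal to $g_+$ on $(0,\sigma]$ and to $g_-$ on $(\sigma,W]$. Taking $g_{ij}$ to be its average over $I_{ij}$ gives a feasible transport. Every transport satisfies

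$$\sum_jw_jg_{ij}d_{ij}=r_i(\sigma)+\sum_jw_jg_{ij}\big(d_{ij}-r_i(\sigma)\big),$$

and the one just constructed minimizes each summand on the right. Hence a feasible transport has minimum cost exactly when $g_{ij}=g_+$ for $d_{ij}<r_i(\sigma)$ and $g_{ij}=g_-$ for $d_{ij}>r_i(\sigma)$.

Let $\mathcal M_t$ be the set of these transports, and let $\Phi(t)$ be their cost.

- If $t\ge1/W$, then $\mathcal M_t=\Gamma(\sigma(t))$ and $\Phi(t)=A(\sigma(t))$.
- If $t\le1/W$, the map $g\mapsto(1-tW)/W+tWg$ sends $[0,2/W]$ onto $[g_-,g_+]$ and preserves the row constraints. Thus $\mathcal M_t=(1-tW)\gamma^{(W)}+tW\,\Gamma(W/2)$ and $\Phi(t)=A(W)-\lambda_0t$.

Next we optimize over $t$. Put $\Psi(t)=\Phi(t)+\lambda t$. Every transport satisfies $\mathcal L(\gamma)\ge\Psi(G(\gamma))$. Every $\gamma\in\mathcal M_t$ satisfies $\mathcal L(\gamma)\le\Psi(t)$, with equality only if $G(\gamma)=t$. Therefore the minimizers of $\mathcal L$ are exactly the members of $\mathcal M_t$ for $t\in\arg\min\Psi$, and each such member has $G=t$.

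For $t>1/W$ we have $\sigma'=-\sigma^2$. By (1), apart from finitely many points,

$$\Psi'(t)=\begin{cases}\lambda-\lambda_0,&t<1/W,\\ \lambda-c(\sigma(t)),&t>1/W.\end{cases}$$

Since $c(W/2)\le\lambda_0$ and $c(\sigma(t))$ is non-increasing, $\Psi$ is convex. Its minimizers on $[1/W,\infty)$ are the $t$ with $\sigma(t)\in[a,b]$. If $\lambda<\lambda_0$, these are all the global minimizers. If $\lambda=\lambda_0$, the interval $[0,1/W]$ is added. If $\lambda>\lambda_0$, the only minimizer is $t=0$. This proves the three cases.

Finally, distinct optimal values of $t$ give distinct transports. So uniqueness fails in case 2, and in case 1 it requires $a=b$. In row $i$ of a member of $\Gamma(a)$, the candidates at distance $r_i(a)$ share a fixed positive mass, subject only to their upper bounds. The division is unique exactly when there is one such candidate or all of them must be full. The latter means that $\sum_{j:\,d_{ij}\le r_i(a)}w_j=a$. ∎

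### A.2 Proof of Theorem 4.1

An order statistic of a list can be found in deterministic linear time [6]. So can a weighted quantile, by splitting at the median and recursing into one half. Thus $\lambda_0$, and $c(s)$ and $\gamma^{(s)}$ for any one $s$, take $O(MN)$ time. It remains to find $s^-$. The procedure for $s^+$ is the same with "$\le\lambda$" in place of "$<\lambda$".

If $c(W)<\lambda$, return $W$. Otherwise maintain bounds $l\le s^-<u$, starting from $l=0$ and $u=W$. Suppose row $i$ has $n_i$ breakpoints in $(l,u)$. We store the $n_i+1$ candidates whose cells meet $(l,u)$, unsorted. We also store the sums of $w_j$ and $w_jd_{ij}$ over the candidates that precede them. If $n_i=0$, then $c_i$ is constant on $(l,u)$, so we add it to a running total and discard the row.

In each round, find the median breakpoint of every remaining row by selecting the corresponding candidate and summing weights. Let $s$ be the weighted median of these row medians, with weights $n_i$. Counted with multiplicity, at least a quarter of the remaining breakpoints are at most $s$, and at least a quarter are at least $s$. Compute $c(s)$ from the stored data by weighted selection. Set $l=s$ if $c(s)<\lambda$, and $u=s$ otherwise. Then update the lists and sums.

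A round takes $O(\sum_in_i)$ time and removes at least a quarter of the breakpoints. The total time is therefore $O(MN)$. When no breakpoint remains in $(l,u)$, we have $s^-=l$, because $s^-$ is a breakpoint. ∎

### A.3 Proof of Theorem 4.2

The seed is the randomness used in Steps 1 and 2 before any output is drawn. Call an event *unlikely* if its probability is at most $\eta=(\delta/(MN))^{10}$. Each such claim below follows from a multiplicative Chernoff bound of the form $\exp(-\Omega(\delta^2R))$, so it holds for large $C_0$. There are at most $M+2$ such events in Step 1 and for each of the $O(\delta^{-1}\log N)$ grid values. With probability at least $0.9$, none occurs. We assume this when proving correctness. The cost bound will hold unconditionally.

**The subroutines.** For a call to Test, let $Y=\frac1{|S|}\sum_{i\in S}\sum_jw_jy_{ij}$. A trial gives heads with probability $Y/(N\Delta)$, so $n_0$ trials give $\tau Y/\lambda$ heads in expectation. Except on an unlikely event,

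$$Y\le(1+5\delta)\lambda\ \Rightarrow\ \text{small},\qquad Y\ge(1+7\delta)\lambda\ \Rightarrow\ \text{large}.\tag{2}$$

In a Poisson sample of rate $z$, the numbers of kept tickets are independent $\mathrm{Poisson}(zw_j)$ variables. Fix $i$ and, for the analysis, place each kept ticket of $x_j$ uniformly in $I_{ij}$. This gives a Poisson process of rate $z$ on $(0,W]$. Extend it to $(0,\infty)$, with points $X_1<X_2<\cdots$. If $X_\ell\le W$, the $\ell$-th nearest kept ticket belongs to the candidate whose cell contains $X_\ell$.

**Step 1.** Each call succeeds with probability $W/N$, and the successful candidates are independent with law $w_j/W$. Except on unlikely events, $|\widehat W-W|\le\delta W$ and, for all $i$,

$$r_i\big((\tfrac12-\delta)W\big)\le\hat\mu_i\le r_i\big((\tfrac12+\delta)W\big).$$

Let $V_i(x)=\sum_{j:\,d_{ij}\le x}w_j$. For any $\mu$,

$$\sum_jw_j|d_{ij}-\mu|=\int_{-\infty}^{\mu}V_i+\int_\mu^\infty(W-V_i).$$

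At $\mu=r_i(W/2)$, the integrand is $\min\{V_i,W-V_i\}$ everywhere. At $\mu=\hat\mu_i$, the integrand is $V_i$ or $W-V_i$ and is at most $(\frac12+\delta)W$. It therefore exceeds that minimum by a factor of at most $\frac{1+2\delta}{1-2\delta}\le1+5\delta$. Hence $\lambda_0\le Y\le(1+5\delta)\lambda_0$.

If the answer is small, then $\lambda_0\le(1+7\delta)\lambda$ by (2). Convexity of $\Psi$ gives

$$\mathcal L(\gamma^*)=\Psi(G(\gamma^*))\ge\Psi(0)+(\lambda-\lambda_0)G(\gamma^*)\ge\mathcal L(\gamma^{(W)})-7\delta\lambda G(\gamma^*).$$

So $\gamma^{(W)}$ is $\varepsilon$-optimal, and the algorithm samples its marginal exactly.

If the answer is large, then $\lambda_0>\lambda$ by (2). Appendix A.1 then gives

$$\mathcal L(\gamma^*)=F(a),\qquad G(\gamma^*)=\frac1a-\frac1W\ge\frac1{2a}.\tag{3}$$

Also $a\ge1/N$, since every cell has length at least $1/N$ and $W/2\ge1/N$.

**Step 2.** Every grid value is at most $W/2$, and $s_0\ge(1-2\delta)W/2$. Fix a grid value $s$. For each $i\in S$, it is unlikely that $X_R\notin[(1-\delta)s,(1+\delta)s]$. Thus $r_i((1-\delta)s)\le\hat r_i\le r_i((1+\delta)s)$, and

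$$\frac1m\sum_{i\in S}c_i((1-\delta)s)\le Y\le\frac1m\sum_{i\in S}c_i((1+\delta)s).$$

If $m=M$, these averages equal $c((1\mp\delta)s)$. Otherwise each is an average of independent terms in $[0,2s\Delta]$ with that mean, and $m\lambda/(2s\Delta)\ge R/2$. By (2), except on unlikely events,

$$c((1+\delta)s)\le\lambda\ \Rightarrow\ \text{small}\ \Rightarrow\ c((1-\delta)s)\le(1+9\delta)\lambda.$$

Consider the largest grid value not exceeding $a/(1+\delta)$. It exists because $a\ge1/N$, and it is answered small because $c(a)<\lambda$. It either equals $s_0$ or exceeds $a/(1+\delta)^2$, so it is at least $(1-2\delta)a$. Consequently,

$$(1-3\delta)a\le\hat s\le W/2,\qquad c(\hat s)\le(1+9\delta)\lambda.$$

Integrate (1) between $a$ and $\hat s$. Use $c\ge0$ if $\hat s\le a$, and $c\le(1+9\delta)\lambda$ otherwise. In both cases,

$$F(\hat s)\le F(a)+9\delta\lambda/a.\tag{4}$$

**Step 3.** Given the seed, let $\hat\gamma$ be the joint law of the chosen query and the output. It is a transport, and the outputs are independent samples from its marginal. Put $z=R/((1-\delta)\hat s)$. For uniform $\ell\in[R]$, the point $X_\ell$ has density

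$$\phi(x)=\frac1R\sum_{\ell=1}^Rze^{-zx}\frac{(zx)^{\ell-1}}{(\ell-1)!}=\frac zR\Pr[\mathrm{Poisson}(zx)<R].$$

This density is non-increasing and at most $z/R$. Moreover, $\Pr[X_\ell>\hat s]\le\Pr[X_R>\hat s]\le\eta$. Since $\bar r$ is non-decreasing, Chebyshev's integral inequality gives

$$\langle\hat\gamma,d\rangle\le\int_0^{\hat s}\phi\,\bar r+\eta\Delta\le A(\hat s)+\eta\Delta.$$

Given $i$, candidate $x_j$ is output with probability at most $w_jz/R+\eta$. Hence $0\le\hat g_{ij}\le z/R+\eta N$. Since $z/R\ge2/W$, it follows that $G(\hat\gamma)\le z/R+\eta N-1/W$. Using $\Delta\le N\lambda$, then (4) and $a\le N$, and finally (3), we obtain

$$\mathcal L(\hat\gamma)\le F(\hat s)+\frac{\delta\lambda}{(1-\delta)\hat s}+2\eta N\lambda\le F(a)+\frac{12\delta\lambda}a\le\mathcal L(\gamma^*)+\varepsilon\lambda G(\gamma^*).$$

**Cost.** Conditioned on the past, every step of every Coin call gives heads with probability $1/N$. The expected total number of steps is therefore $N$ times the expected total number of heads. Each step makes at most one evaluation.

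Apart from its outputs, Step 1 produces $O(R)$ heads, and each output produces at most $R$. For a grid value $s$, Test produces $O(R)$ heads. The shared sample produces at most $mR$ heads, and at most $RW/s$ in expectation. Its expected number of heads is thus at most

$$R\min\{m,N/s\}\le R\min\{M,\,1+\sqrt{R\kappa N}\}.$$

Since $\kappa N\ge1$, the evaluations inside Coin satisfy the claimed bound.

It remains to count query–candidate distances. Step 1 evaluates at most $(R+1)n_0$ of them. Each grid value evaluates, in expectation, at most

$$n_0+mN\min\{1,R/s\}\le n_0+N(1+R^2\kappa).$$

If evaluated distances are stored, Steps 1 and 2 use $\min\{MN,\widetilde O((1+\kappa)N)\}$ of them, and $1+\kappa\le2\sqrt{\kappa N}$. Each output uses at most $N$ more. ∎

### A.4 Proof of Theorem 5.1

All distances between distinct points below lie in $[h/2,h]$, so the triangle inequality holds. Unspecified distances equal $h$ and contribute nothing to the densities. We repeatedly use the fact that two runs with the same randomness agree until they evaluate a distance on which their inputs differ.

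We first record a consequence of near-optimality. Let $d_0\le\min_{i,j}d_{ij}$ and $E(\gamma)=(\mathcal L(\gamma)-d_0)/\lambda+1/W$. Since $E\ge G$, a $\frac1{20}$-optimal $\gamma$ satisfies $E(\gamma)\le1.05\,E(\gamma^*)$. For $s\le W/2$ we have $G(\gamma^{(s)})\le1/s-1/W$. Comparing $\gamma^*$ with $\gamma^{(s)}$ gives

$$\frac{\langle\gamma,d\rangle-d_0}{\lambda}+\max_{i,j}g_{ij}\le1.05\Big(\frac{A(s)-d_0}{\lambda}+\frac1s\Big)\qquad\text{for all }s\le W/2.\tag{5}$$

**Exact computation.** The hypotheses imply $N\ge70$. Let $n=\lfloor N/4\rfloor$, so that $n\ge17$ and $n\beta\ge980$. In instance $J$, a set $U$ of $n$ candidates is at distance $3h/4$ from every query. All weights equal $1$. The function $c$ vanishes on $(0,n]$ and equals $nh/4>\lambda$ afterwards. By Theorem 3.1, the minimizer is unique and its marginal is uniform on $U$.

For $u\in U$ and $v\notin U$, obtain $J_{uv}$ from $J$ by setting $f(x_u,x_v)=h/2$. Then $w_u=w_v=4/7$. Apply (5) with $d_0=3h/4$ and $s=n-3/7$. Every $\frac1{20}$-optimal transport of $J_{uv}$ has

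$$p_u\le\frac47\cdot\frac{1.05}{n-3/7}<\frac{0.62}n.\tag{6}$$

Alternatively, change $J$ by setting $d_{iv}=h/2$ for one $i$ and one $v\notin U$. Then $x_v$ is the unique nearest neighbor of $q_i$, and every minimizer in Theorem 3.1 has $p_v>0$.

Each of these $(n+M)(N-n)$ changes alters one distance and makes the answer for $J$ incorrect. On $J$, the algorithm must therefore evaluate each of these distances with probability at least $0.8$. This proves part 1.

**The term $N\min\{B,N\}$.** On $J$, inequality (5) with $d_0=3h/4$ and $s=n$ gives

$$p_j\le1.05/n\ \text{ for all }j,\qquad 1-p(U)\le4.2/(n\beta)<0.01.$$

Hence at most a $0.24$ fraction of the $u\in U$ have $p_u<0.8/n$.

Choose $(u,v)$ uniformly and independently of the seed. With probability more than $1/2$, the seed is good for both $J$ and $J_{uv}$, and $p_u\ge0.8/n$ on $J$. Fix such a seed and pair, and let $B'=\min\{B,n\}$. By (6), the probabilities that $x_u$ occurs among the first $B'$ outputs on the two inputs differ by at least

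$$\Big(1-\frac{0.62}n\Big)^{B'}-\Big(1-\frac{0.8}n\Big)^{B'}\ge\frac{0.18B'}n\Big(1-\frac{0.8}n\Big)^{B'-1}\ge\frac{0.036B'}n.$$

If the selector makes $T$ evaluations on $J$ in expectation, it evaluates the random pair with probability at most $T/(n(N-n))$. Therefore $T\ge0.018B'(N-n)=\Omega(N\min\{B,N\})$.

**The term $N\min\{M,\sqrt{\beta N}\}$.** We show that near-duplicates close to a few queries can change the neighborhoods of all the others. Now set

$$m=\min\{M,\lfloor\sqrt{\beta N}/7\rfloor\},\qquad n=\lfloor N/(4m)\rfloor,\qquad\Lambda=n\beta/2.$$

Then $10\le m\le N/7$, $n\ge N/(8m)$ and $\Lambda\ge3m$.

In instance $H$, split the queries into $m$ groups whose sizes differ by at most one. Each group owns $n$ *inner* candidates at distance $h/2$ from its queries. It also owns $n$ *outer* candidates at distance $h/2+\lambda/(2n)<h$. These sets are disjoint, and at least $N/2$ candidates are unowned. All weights equal $1$.

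To obtain the random instance $H'$, choose one group uniformly. By a uniform injection, give each of its $2n$ candidates two unowned partners at distance $h/\sqrt2$. The group's candidates now have weight $1/2$, and $W\ge N/2$. The group contains a fraction $\theta\in[1/(2m),2/m]$ of the queries. Any fixed distance is altered with probability at most $4/(mN)$.

Consider a $\frac1{20}$-optimal transport on either instance. Let $\xi$ be the mass that queries send to their own outer candidates. Let $\zeta$ be the mass sent over distance $h$, and let $y=n\max_{i,j}g_{ij}$. With $d_0=h/2$, the left side of (5) multiplied by $n$ equals $\xi/2+\Lambda\zeta+y$.

On $H$, the mass sent by queries to their own inner candidates is $1-\xi-\zeta\le y$. Taking $s=2n$ in (5) gives

$$1-\xi/2\le\xi/2+\Lambda\zeta+y\le1.05\cdot\tfrac34,\qquad\text{so}\qquad\xi\ge0.425.$$

On $H'$, the chosen group owns total weight $n$. Thus $\zeta\ge\theta(1-y)$, and so $y\ge1-2m\zeta$. Taking $s=n$ in (5) gives

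$$1+\frac{\xi+\zeta}2\le\xi/2+\Lambda\zeta+y\le1.05\Big(1+\frac\theta4\Big)\le1.1025,\qquad\text{so}\qquad\xi+\zeta\le0.205.$$

The selector's first output is therefore an outer candidate with probability at least $0.9\cdot0.425$ on $H$, and at most $0.1+0.9\cdot0.205$ on $H'$. The difference is $0.098$. If the selector makes $T$ evaluations on $H$ in expectation, then $4T/(mN)\ge0.098$, so $T\ge mN/50$.

The larger of the last two lower bounds is at least half their sum, which proves part 2. ∎
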